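\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\U{{\bf U}}
\def\ba{{\bf a}}
\def\bc{{\bf c}}
\def\bv{{\bf v}}
\def\bS{{\bf S}}
\def\0{{\bf 0}}
\def\bb{{\boldsymbol\beta}}
\def\bt{{\boldsymbol\theta}}
\def\bxi{{\boldsymbol\xi}}
\def\bz{{\boldsymbol\zeta}}
\def\bo{{\boldsymbol\omega}}
\def\bPsi{{\boldsymbol\Psi}}
\def\bD{{\boldsymbol\Delta}}
\def\ii{{\rm i}}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{The Sharp Trade-off Between Record Reconstruction and Model-Agnostic Estimation Under Post-randomization of Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
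\maketitle

\begin{abstract}
An agency perturbs each of $n$ records and publishes the result. An analyst then estimates regression coefficients without assuming that the regression model is correct. We determine how accurate the analyst can be when the records, each with $d\gg\log n$ binary, continuous or mixed attributes, must resist reconstruction. Suppose that no attack achieves mean squared error below $r$ per attribute, except with negligible probability. For logistic coefficients of norm at most $B$, the minimax error over all record-wise mechanisms and all estimators is
$\exp[-\{1+o(1)\}(\pi/B)\sqrt{r^{-1}(1-r)\log(n/d)}\,]$ as $n/d\to\infty$.
It is attained by the ordinary post-randomization method (PRAM) on binary attributes and Gaussian noise on continuous ones. We obtain the corresponding law for a general class of links. We also prove that any release with polynomially small error exposes as many records, up to a factor $n^{o(1)}$, as an unperturbed subsample with the same error. When the logistic model is correct, the parametric rate is attainable without such exposure.
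\end{abstract}

\section{Introduction}

\subsection{Background}

A common way to protect microdata is to perturb every record separately and publish the perturbed file once. For categorical variables, the standard tool is the post-randomization method (PRAM) of \citet{gouweleeuw}, a descendant of randomized response \citep{warner}. A binary attribute coded as $\pm1$ is passed through the known transition matrix
\begin{equation}\label{eq:pram}
{\bf P}=\frac12\begin{bmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{bmatrix},\qquad 0<\rho<1.
\end{equation}
For continuous variables, the standard tool is additive Gaussian noise.

The published file has to meet two demands. An attacker should be unable to recover an individual's record. An analyst should be able to estimate ordinary quantities, such as the coefficients of a logistic regression, even when the working model is only an approximation. This paper determines how far the two demands are compatible when a record contains many variables.

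\subsection{Existing Work and Motivations}

Likelihood methods for PRAM data, such as that of \citet{woo}, require a parametric model. \citet{tian} removed this requirement. They apply ${\bf P}^{-1}$ to an arbitrary estimating function, and the resulting estimator is root-$n$ consistent and semiparametrically efficient with no model for the data. They leave open the treatment of continuous variables, of multiple perturbed variables, and of records that mix the two types.

\citet{kormos} obtain efficient inference on general sample spaces, using a mechanism that publishes the sensitive data intact with a fixed probability. They remark that it seems difficult to do without this feature. \citet{dufraiche} correct stochastic gradients for Gaussian noise and randomized labels by an inverse Weierstrass transform. These works analyze given mechanisms, and three questions remain.
\begin{enumerate}
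\item \textbf{Many Variables}: Inverting $d$ transition matrices can inflate the variance exponentially in $d$. Is this a defect of the estimator or of the released data?
\item \textbf{Choice of Mechanism}: Could a mechanism that treats the whole record jointly give much better accuracy for the same protection?
\item \textbf{Price of Being Model-Agnostic}: How much accuracy, or how much disclosure, does it cost to give up the model?
\end{enumerate}

\subsection{Related Work}

Under Gaussian measurement error, the logistic function has no unbiased estimator \citep{stefanski}. Truncated Fourier inversion is the classical remedy, and rates of the form $\exp(-c\sqrt{\log n})$ are known for smooth functionals in one-dimensional deconvolution \citep{butuceacomte}. Our estimator adapts this method. When the regression model is correct, reweighting the estimating function restores the root-$n$ rate \citep{huang,butuceataupin}, and we borrow that idea in Proposition~\ref{pr:correct}. For independently flipped bits, the cost of estimating cell probabilities is the subject of population recovery \citep{de,polyanskiy}. In all of these problems the noise distribution is fixed in advance.

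Non-interactive local differential privacy allows the mechanism to be chosen. \citet{zheng} give algorithms for smooth generalized linear models with bounded covariate norm. \citet{dagan} prove exponential lower bounds for large-margin classifiers and for certain convex losses. Their privacy bound deteriorates exponentially in the budget for the whole record. It therefore gives no information about coordinatewise PRAM, whose budget is proportional to $d$. Like them, and like \citet{diakonikolas}, we hide a one-dimensional perturbation in a random direction.

That accuracy can force disclosure is the message of \citet{dinur}. \citet{kasi} extend it to released regression coefficients. Those attacks need answers whose error is below the sampling error, whereas our result for record-wise releases applies at every polynomial accuracy. We measure protection by the success probability of a reconstruction attack under a reference population, following \citet{bhowmick} and \citet{balle}. See \citet{cairney} for recent work on reconstruction from centrally private linear regression.

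\subsection{Overview}

We answer the three questions as follows.
\begin{enumerate}
\item \textbf{A Threshold for Matrix Inversion}: For logistic regression under PRAM, the correction of \citet{tian} attains the optimal polynomial rate until $n\approx\rho^{-2d}$. For larger $d$, no estimator has a polynomial rate (Proposition~\ref{pr:threshold} and Theorem~\ref{th:main}).
\item \textbf{Optimality Over All Mechanisms}: We find the best error compatible with a given level of protection against reconstruction, with the exact constant in the exponent. PRAM and Gaussian noise attain it (Theorem~\ref{th:main}).
\item \textbf{Accuracy Forces Exposure}: A release with polynomial model-agnostic accuracy exposes essentially as many records as a raw subsample (Theorem~\ref{th:expose}). A correct logistic model removes the conflict (Proposition~\ref{pr:correct}).
\end{enumerate}
The main contribution is the lower bound in Theorem~\ref{th:main}. It assumes nothing about the record-wise mechanism except that reconstruction fails.

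Section~\ref{sec:limits} sets up the problem and examines matrix inversion. Section~\ref{sec:optimal} presents the estimator and the main results. Section~\ref{sec:examples} evaluates the rates, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary materials that follow.

\section{Understanding the Limits of Matrix Inversion}\label{sec:limits}

\subsection{Problem Setting}

We use the following notation.
\begin{itemize}
\item $(\X,Y)$: a record with law $P$. The response $Y$ is in $\{0,1\}$. Each of the $d$ coordinates of $\X$ is designated as binary, with values $\pm1$, or continuous, with values in $\mathbb R$. Any mixture of the two types is allowed.
\item $Q$: a \emph{mechanism}, that is, a known Markov kernel from records to an arbitrary measurable space.
\item $Z$: the output of $Q$. The analyst observes $Z_1,\dots,Z_n$, obtained by applying $Q$ independently to $n$ independent records.
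\end{itemize}

The parameter $\bb(P)$ is the solution of the estimating equation
\begin{equation}\label{eq:ee}
\bS_P(\bb)\equiv E_P\{\U(\X,Y;\bb)\}=\0,\qquad \U(\x,y;\bb)=\x\{y-F(\bb\trans\x)\}.
\end{equation}
We do not assume that $\Pr(Y=1\mid\X)=F(\bb\trans\X)$. The link $F$ is the distribution function of a normal scale mixture, so its characteristic function is $\varphi(t)=E(e^{-Vt^2/2})$ for some random variable $V>0$. We assume that $-\log\varphi$ is regularly varying at infinity with an index $\alpha>0$. The main example is the logistic link \citep{andrews}, for which $\varphi(t)=\pi t/\sinh(\pi t)$. Fourier inversion gives
\begin{equation}\label{eq:inversion}
F(u)-\frac12=\frac1\pi\int_0^\infty\sin(tu)\,\frac{\varphi(t)}{t}\,dt .
\end{equation}

Fix $B>0$ and $K\ge4$. Let $\mathcal P$ be the set of laws for which
\begin{equation}\label{eq:moments}
E(\e\trans\X)^2\ge 1/K,\qquad E(\e\trans\X)^4\le K\qquad\text{for all unit vectors }\e,
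\end{equation}
and for which (\ref{eq:ee}) has a solution with Euclidean norm $\|\bb(P)\|\le B$. The solution is unique because $F$ is strictly increasing. The accuracy of a mechanism is its minimax error
\[
R(Q)=\inf_{\wh\bb}\sup_{P\in\mathcal P}\big\{E\|\wh\bb(Z_1,\dots,Z_n)-\bb(P)\|^2\big\}^{1/2}.
\]
Without perturbation, this error is of order $\sqrt{d/n}$ for $d\le n$.

To measure disclosure, let $\mu$ be the reference population in which all variables are independent, the binary ones (including $Y$) are uniform, and the continuous ones are standard normal. Define
\[
p_Q(s)=\sup_{\ba}\ {\Pr}_\mu\{\|\ba(Z)-\X\|^2\le sd\},
\]
where the supremum is over all measurable attacks $\ba$ with values in $\mathbb R^d$. The uninformed guess $\ba=\0$ has squared error about $d$, so the range of interest is $s<1$. The quantity $np_Q(s)$ is the expected number of records that the best attack recovers to accuracy $s$. If all attributes are binary, rounding a successful guess gets at most a fraction $s$ of them wrong.

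For $0<r<1$, the \emph{standard mechanism} $Q_r$ perturbs all variables independently. It applies (\ref{eq:pram}) to each binary attribute and to $2Y-1$, and adds $\mathrm{Norm}(0,\sigma^2)$ noise to each continuous attribute, where
\[
\rho^2=1-r,\qquad \sigma^2=\frac r{1-r}=\rho^{-2}-1 .
\]
We write its output as $Z=(\X^\ast,Y^\ast)$ with $Y^\ast\in\{-1,1\}$. Under $\mu$, every attribute has conditional variance $r$ given $Z$.

Positive constants $c,C$ may change from line to line. They may depend on $F,B,K,r$ and other parameters declared fixed, but never on $n$, $d$ or $Q$.

\subsection{When Does Inverting the Transition Matrix Stop Working?}

Suppose that all attributes are binary. Following \citet{tian}, we can merge the variables into one and correct $\U$ by the inverse of the Kronecker product of the transition matrices. The corrected function is unbiased, but it can be as large as $\rho^{-d}$. The next result shows that no other estimator avoids this factor.

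\begin{proposition}\label{pr:threshold}
For the logistic link and $d\ge2$ binary attributes,
\[
c\,e^{-C\sqrt d}\min(1,\rho^{-d}n^{-1/2})\le R(Q_r)\le C\min(1,\sqrt d\,\rho^{-d}n^{-1/2}).
\]
In particular, if $d/\log n\to a\in[0,\infty)$, then $R(Q_r)=n^{-\{1/2-a\log(1/\rho)\}_++o(1)}$.
\end{proposition}

Thus the polynomial rate disappears once the number of variables reaches a constant multiple of $\log n$. We now turn to the regime beyond this threshold.

\section{Towards an Optimal Release: A Frequency-Domain Approach}\label{sec:optimal}

\subsection{Reversion One Frequency at a Time}

Although a general function is expensive to correct, a complex exponential is cheap because it factors over the attributes. Define
\[
G_j(\omega)=\begin{cases}
\cos\omega+\ii\rho^{-1}X_j^\ast\sin\omega,&\text{if attribute $j$ is binary},\\
\exp(\ii\omega X_j^\ast+\sigma^2\omega^2/2),&\text{if attribute $j$ is continuous}.
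\end{cases}
\]
In both cases $E\{G_j(\omega)\mid X_j\}=e^{\ii\omega X_j}$ and $|G_j(\omega)|^2\le e^{\sigma^2\omega^2}$. Moreover, $|G_j'(\omega)|^2$ is at most $\rho^{-2}$ in the first case and equals $(X_j^{\ast2}+\sigma^4\omega^2)e^{\sigma^2\omega^2}$ in the second. Hence $\bPsi(\bo)=-\ii\nabla\prod_jG_j(\omega_j)$ satisfies, for every $P\in\mathcal P$,
\begin{equation}\label{eq:Psi}
E\{\bPsi(\bo)\mid\X,Y\}=\X e^{\ii\bo\trans\X},\qquad
E\|\bPsi(\bo)\|^2\le C(d+\|\bo\|^2)e^{\sigma^2\|\bo\|^2}.
\end{equation}
The component of (\ref{eq:inversion}) at frequency $t$ corresponds to $\bo=t\bb$. It can be estimated from $n$ records as long as $de^{\sigma^2B^2t^2}\le n$, that is, up to the frequency
\begin{equation}\label{eq:T}
T=\frac{\sqrt L}{\sigma B}=\frac1B\sqrt{\frac{1-r}{r}\,L},\qquad L=\log(n/d).
\end{equation}

\subsection{A Model-Agnostic Estimator}

We correct the frequencies below $T$ and discard the rest. With $t_0=\sqrt{d/n}$, let
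\begin{equation}\label{eq:Uhat}
\wh\U(Z;\bb)=\frac{Y^\ast}{2\rho}\bPsi(\0)-\frac1\pi\int_{t_0}^{T}\mathrm{Im}\,\bPsi(t\bb)\,\frac{\varphi(t)}t\,dt .
\end{equation}
The estimator makes one pass through the file. Starting from $\bb_1=\0$, set
\begin{equation}\label{eq:sgd}
\bb_{i+1}=\Pi\Big\{\bb_i+\frac{2}{\gamma(i+1)}\wh\U(Z_i;\bb_i)\Big\},\qquad\wh\bb=\bb_{n+1}.
\end{equation}
Here $\Pi$ is the projection onto the ball of radius $B$, and $\gamma=\gamma(F,B,K)$ is the curvature constant of Lemma~\ref{le:curv}. No distribution is modeled or estimated, and each step involves only a one-dimensional integral.

\subsection{Theoretical Results}

Limits are taken as $n\to\infty$ with $d=d_n$ such that
\begin{equation}\label{eq:regime}
L\to\infty,\qquad d/L\to\infty.
\end{equation}
This covers the whole range $\log n\ll d\ll n$.

\paragraph{Protection Against Reconstruction}
We call a sequence of mechanisms $Q^{(n)}$ \emph{$r$-concealing} if
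\[
L^{-1}\log p_{Q^{(n)}}(s)\to-\infty\qquad\text{for every fixed }s<r .
\]
It is enough that, for each $s<r$, the attacker's success probability decays faster than every power of $n$. The condition is implied by the usual privacy criteria, including the per-attribute privacy studied by \citet{ghazi}.

\begin{proposition}\label{pr:conceal}
Under (\ref{eq:regime}), the following mechanisms are $r$-concealing.
\begin{enumerate}
\item[(a)] The standard mechanism $Q_r$.
\item[(b)] For binary attributes and $r=1/\cosh^2(\varepsilon/2)$, every mechanism with $Q(\cdot\mid\x,y)\le e^{\varepsilon}Q(\cdot\mid\wt\x,y)$ whenever $\x$ and $\wt\x$ differ in one coordinate.
\item[(c)] For any $r<1$, every $\varepsilon_n$-locally differentially private mechanism with $\varepsilon_n=o(d)$.
\end{enumerate}
\end{proposition}

\paragraph{The Optimal Trade-off}
Our main result says that no mechanism can move the cutoff (\ref{eq:T}).

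\begin{theorem}\label{th:main}
Assume (\ref{eq:regime}), fix $0<r<1$, and let $\delta_n=\varphi(T)+\sqrt{d/n}$.
\begin{enumerate}
\item[(a)] Every $r$-concealing sequence of mechanisms satisfies $R(Q^{(n)})\ge\delta_n^{1+o(1)}$.
\item[(b)] The standard mechanism satisfies $R(Q_r)\le\delta_n^{1+o(1)}$, and the estimator (\ref{eq:sgd}) attains this bound.
\end{enumerate}
For the logistic link, the optimal error is therefore
\[
\exp\left[-\{1+o(1)\}\frac\pi B\sqrt{\frac{1-r}r\log\frac nd}\right].
\]
\end{theorem}

\begin{remark}[Where the Constant Comes From]
Perturb $\mu$ by a wave of frequency $t$ in a random direction. If the posterior law of $\X$ avoids all balls of squared radius below $rd$, a second-moment calculation shows that one release carries information at most about $e^{-rt^2}$ on the wave. The estimator, however, retains only $e^{-rt^2/(1-r)}$. To close this gap, we stretch the population along the hidden direction. The posterior then depends on that direction, and second moments no longer suffice. Lemma~\ref{le:key} handles an arbitrary posterior. It splits the posterior into clusters whose points have almost no positive correlation about their center, and it controls the normalizing constant of each cluster by a Gaussian comparison.
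\end{remark}

\paragraph{Accuracy Forces Exposure}
An agency might accept the reconstruction of a few records in return for a faster rate. The next bound, which is nonasymptotic and holds for every mechanism, shows how many records it must give up.

\begin{theorem}\label{th:expose}
For the logistic link, there is a constant $C=C(B,K)$ such that, for all $n\ge3$, $0<s<1$ and $d\ge Cs^{-1}\log n$, every mechanism $Q$ satisfies
\[
d+n\,p_Q(s)\ \ge\ \frac{d}{R(Q)^2}\exp\Big(-C\sqrt{s^{-1}\log n}\Big).
\]
\end{theorem}

\begin{remark}[Comparison With a Raw Subsample]\label{re:raw}
Take $s=0.01$, and suppose that $R(Q)=\delta\le n^{-a}$ for some fixed $a>0$. Then an attacker recovers, in expectation, at least $d\delta^{-2}n^{-o(1)}$ records to accuracy $0.01$. This is sharp up to the factor $n^{o(1)}$. Indeed, publish each record intact with probability $q$ and suppress it otherwise. Lemma~\ref{le:sgd}, applied to the inverse-probability-weighted $\U$, gives error $\delta\le C\sqrt{d/(nq)}$, while the expected number of published records is $nq$. At polynomial accuracy, no record-wise perturbation does essentially better than this.
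\end{remark}

\paragraph{The Price of Being Model-Agnostic}
Both obstructions disappear if the logistic model holds, even when the covariate distribution remains unrestricted within $\mathcal P$.

\begin{proposition}\label{pr:correct}
For the logistic link and the mechanism $Q_r$, there is an estimator with $E\|\wh\bb-\bb(P)\|^2\le Cd/n$ for all $n,d$ and all $P\in\mathcal P$ such that $\Pr(Y=1\mid\X)=F\{\bb(P)\trans\X\}$.
\end{proposition}

\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} evaluates Theorem~\ref{th:main} for three links. With the logistic link, the number of records needed for error $\delta$ grows faster than every power of $1/\delta$. With the normal link in (\ref{eq:ee}), the rate is polynomial, and its exponent changes at $\sigma B=1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Link&$\varphi(t)$&Optimal error&$n/d$ needed for error $\delta$\\\hline
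Logistic&$\pi t/\sinh(\pi t)$&$\exp\{-\pi\sqrt L/(\sigma B)\}$&$\exp\{(\sigma B/\pi)^2\log^2(1/\delta)\}$\\
Cauchy&$e^{-|t|}$&$\exp\{-\sqrt L/(\sigma B)\}$&$\exp\{(\sigma B)^2\log^2(1/\delta)\}$\\
Normal&$e^{-t^2/2}$&$(d/n)^{1/\{2\max(1,\sigma^2B^2)\}}$&$\delta^{-2\max(1,\sigma^2B^2)}$\\\hline
\end{tabular}
\caption{Optimal rates over all $r$-concealing mechanisms in regime (\ref{eq:regime}), with $\sigma^2=r/(1-r)$. Each entry holds up to a factor $1+o(1)$ in the exponent.}
\label{tab:rates}
\end{table}

For binary records with per-attribute privacy level $\varepsilon$, the mechanism $Q_r$ with $r=1/\cosh^2(\varepsilon/2)$ itself satisfies the constraint in Proposition~\ref{pr:conceal}(b). Independent PRAM is therefore optimal in that class, including among mechanisms with dependent noise. Its logistic error is $\exp[-\{1+o(1)\}\pi B^{-1}\sinh(\varepsilon/2)\sqrt L]$.

\section{Concluding Remarks}\label{sec:conclusion}

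With a fixed number of categorical variables, model-agnostic estimation under PRAM keeps the root-$n$ rate. With many variables, a record-wise release for logistic regression cannot offer polynomial accuracy, protection against reconstruction and freedom from the model all at once. If the last two are required, PRAM and Gaussian noise already achieve the best possible exponent.

Theorem~\ref{th:main} is sharp on the logarithmic scale, and the lower-order factors that it ignores may matter at moderate sample sizes. Our results do not cover interactive protocols or methods that combine records, such as swapping, microaggregation and synthesis. Finding the trade-off for such methods, and for attributes with more than two categories, would be a natural next step.

\appendix
\section*{Supplementary Materials}

\section{Upper Bounds}

\begin{lemma}\label{le:curv}
There is $\gamma=\gamma(F,B,K)>0$ with the following property. If $P$ satisfies (\ref{eq:moments}), then $\bS_P$ is $C$-Lipschitz and
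\[
(\bb-\wt\bb)\trans\{\bS_P(\wt\bb)-\bS_P(\bb)\}\ge\gamma\|\bb-\wt\bb\|^2\qquad\text{for }\|\bb\|,\|\wt\bb\|\le B+1.
\]
Moreover, if $\|\bb_0\|\le B$ and $\varrho=\|\bS_P(\bb_0)-{\bf h}\|/\gamma\le1$, then $\bS_P(\bb)={\bf h}$ has a solution within distance $\varrho$ of $\bb_0$.
\end{lemma}

\begin{proof}
The density $F'$ is positive, and it is bounded and continuous because $\varphi$ is integrable. The Lipschitz bound follows from (\ref{eq:moments}) and the Cauchy--Schwarz inequality. By Markov's inequality, there is $A=A(B,K)$ such that the event $\mathcal A=\{|\bb\trans\X|\le A,\ |\wt\bb\trans\X|\le A\}$ has probability at least $1-1/(4K^3)$. For unit $\e$, this gives
\begin{equation}\label{eq:smallball}
E\{(\e\trans\X)^21_{\mathcal A}\}\ge K^{-1}-\{K\Pr(\mathcal A^c)\}^{1/2}\ge 1/(2K).
\end{equation}
So we may take $\gamma=\min_{|u|\le A}F'(u)/(2K)$. Finally, $\bS_P-{\bf h}$ is the gradient of a concave function, and its outward component is nonpositive on the sphere of radius $\varrho$ about $\bb_0$. A maximizer of that function over the ball is thus a zero of the gradient.
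\end{proof}

The next lemma is the standard analysis of stochastic approximation, with a bias term.

\begin{lemma}\label{le:sgd}
Let $\|\bb^\circ\|\le B$. Suppose that, for all $\|\bb\|\le B$,
\[
(\bb^\circ-\bb)\trans\bS(\bb)\ge\gamma\|\bb-\bb^\circ\|^2,\quad\|E\wh\U(Z;\bb)-\bS(\bb)\|\le\epsilon,\quad E\|\wh\U(Z;\bb)\|^2\le M^2 .
\]
Then (\ref{eq:sgd}) satisfies $E\|\wh\bb-\bb^\circ\|^2\le(\epsilon^2+4M^2/n)/\gamma^2$.
\end{lemma}

\begin{proof}
Let $e_i=E\|\bb_i-\bb^\circ\|^2$ and $h_i=2/\{\gamma(i+1)\}$. Since $\Pi$ is a contraction,
\[
e_{i+1}\le(1-2h_i\gamma)e_i+2h_i\epsilon\sqrt{e_i}+h_i^2M^2\le(1-h_i\gamma)e_i+h_i\epsilon^2/\gamma+h_i^2M^2 .
\]
Hence $i(i+1)e_{i+1}\le(i-1)ie_i+(2i\epsilon^2+4M^2)/\gamma^2$. Sum over $i\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Apply Lemma~\ref{le:sgd} to (\ref{eq:Uhat}). By (\ref{eq:inversion}), (\ref{eq:moments}) and (\ref{eq:Psi}), we can take
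$\epsilon=C\{t_0+\int_T^\infty\varphi(t)t^{-1}dt\}$.
Regular variation gives $-\log\varphi(t)\ge t^{\alpha/2}$ for large $t$. Since $\varphi$ decreases, the last integral is at most $\varphi(T)^{1-\eta}\int_1^\infty\varphi(t)^\eta t^{-1}dt=C_\eta\varphi(T)^{1-\eta}$ for each $\eta\in(0,1)$.

The function $e^{\sigma^2B^2t^2/2}\varphi(t)=E\{e^{(\sigma^2B^2-V)t^2/2}\}$ is convex in $t^2$. On $[0,T]$ it is therefore at most $1+\sqrt{n/d}\,\varphi(T)$. By Minkowski's inequality and (\ref{eq:Psi}), we can take
\[
M=C\sqrt d\,\Big\{1+\int_{t_0}^T(1+t)e^{\sigma^2B^2t^2/2}\varphi(t)\frac{dt}t\Big\}\le CL\sqrt n\,\delta_n .
\]
The claim follows because $\log L=o\{\log(1/\delta_n)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:correct}]
Write $\wt Y=2Y-1$, $u=\bb\trans\X$, $u_0=\bb(P)\trans\X$ and $\Lambda=2\sigma^2B^2$. Consider
\[
\U^\circ(\bb)=\wt Y\X\exp\{-\wt Yu/2-u^2/(2\Lambda)\}.
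\]
Under the logistic model, $E(\wt Ye^{-\wt Yu/2}\mid\X)=\sinh\{(u_0-u)/2\}/\cosh(u_0/2)$. Since $z\sinh(z/2)\ge z^2/2$, inequality (\ref{eq:smallball}) gives $\{\bb(P)-\bb\}\trans E\U^\circ(\bb)\ge\gamma^\circ\|\bb-\bb(P)\|^2$ on the ball of radius $B$, for a constant $\gamma^\circ>0$.

If $\omega\sim\mathrm{Norm}(0,1/\Lambda)$, the exponential in $\U^\circ$ equals $e^{\Lambda/8}E_\omega e^{\ii\omega(u+\wt Y\Lambda/2)}$. Also $\wt Ye^{\ii\omega\wt Y\Lambda/2}=\wt Y\cos(\omega\Lambda/2)+\ii\sin(\omega\Lambda/2)$. Hence
\[
e^{\Lambda/8}\,\mathrm{Re}\,E_\omega\big[\{\rho^{-1}Y^\ast\cos(\omega\Lambda/2)+\ii\sin(\omega\Lambda/2)\}\bPsi(\omega\bb)\big]
\]
is conditionally unbiased for $\U^\circ(\bb)$. By (\ref{eq:Psi}), its root mean square norm is at most $C\sqrt d\,E_\omega\{(1+|\omega|)e^{\Lambda\omega^2/4}\}\le C\sqrt d$. Apply Lemma~\ref{le:sgd} with $\gamma^\circ$ and $\epsilon=0$.
\end{proof}

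\begin{proof}[Proof of Proposition~\ref{pr:conceal}]
In each case we show that $p_Q(s)\le Ce^{-cd}$ for fixed $s<r$ and large $n$.

(a) Given $Z$, the coordinates of $\bz=\X-E_\mu(\X\mid Z)$ are independent, centered and $1$-sub-Gaussian, with variance $r$. If $\e$ is a unit vector parallel to $\ba-E_\mu(\X\mid Z)$, then $\|\X-\ba\|^2\ge\|\bz\|^2-(\e\trans\bz)^2$. The events $\|\bz\|^2\le(r+s)d/2$ and $(\e\trans\bz)^2\ge(r-s)d/2$ have probability at most $Ce^{-cd}$, by Bernstein's inequality and the sub-Gaussian tail bound.

(b) Neighboring points have posterior probabilities within a factor $e^\varepsilon$. So $|E_\mu(X_j\mid Z,X_1,\dots,X_{j-1})|\le\tanh(\varepsilon/2)=\sqrt{1-r}$. Let $\e$ be a unit vector parallel to $\ba$. Success requires $|\e\trans\X|\ge\sqrt{(1-s)d}$. Given $Z$, the sum $\e\trans\X$ is a martingale plus a drift of size at most $\sqrt{(1-r)d}$. The Azuma--Hoeffding inequality bounds the success probability by $2\exp\{-d(\sqrt{1-s}-\sqrt{1-r})^2/2\}$.

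(c) The joint law of $(\X,Z)$ is at most $e^{\varepsilon_n}$ times the product of its marginals. Under the product law, the argument for (a) applies with $r=1$.
\end{proof}

\section{From Estimation to the Detection of a Wave}

Split $\X=(\X',\X'')$ into its first $k\ge1$ and last $m=d-k\ge1$ coordinates. For $\bt\in\{-1,1\}^k$, let $\bt^j$ be $\bt$ with its $j$th sign reversed, and put
\[
f_{\bt,j}=\frac{\sqrt k}2\Big\{\sin\Big(\frac{\bt\trans\X'}{\sqrt k}\Big)-\sin\Big(\frac{(\bt^j)\trans\X'}{\sqrt k}\Big)\Big\}\quad\text{if all of }\X'\text{ is binary}.
\]
In general, $f_{\bt,j}$ is defined by the same formula with $\X'$ replaced by its vector of signs, denoted by $\overline\X$. Under $\mu$, the vector $\overline\X$ is uniform on $\{-1,1\}^k$, and always $|f_{\bt,j}|\le1$.

\begin{lemma}\label{le:assouad}
Fix $\kappa\in[0,1)$ and $b\in(0,B)$. Let $u=\bv\trans\X''$ with $\|\bv\|\le1$, and let $h=h(\X'')$ take values in $[-1,1]$. Define
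\[
J=E_\mu\big[\{F(bu)-\tfrac12\}e^{\kappa u^2/2}h\big],\qquad
I=\frac1{k2^k}\sum_{\bt,j}E_\mu\left[\frac{\{E_\mu(f_{\bt,j}\,e^{\kappa u^2/2}h\mid Z)\}^2}{E_\mu(e^{\kappa u^2/2}\mid Z)}\right].
\]
Then $|J|\le C\,R(Q)(1+nI/k)^{1/2}$, where $C=C(F,B,K,\kappa,b)$.
\end{lemma}

\begin{proof}
\emph{The populations.} Under $\mu$, each $\e\trans\X$ with $\|\e\|=1$ is $1$-sub-Gaussian, with variance $1$ and fourth moment at most $3$. Thus $E_\mu e^{\kappa'u^2/2}\le(1-\kappa')^{-1/2}$ for $0\le\kappa'<1$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
E_\mu(e^{\kappa u^2/2}|\e\trans\X|^l)\le C,\qquad l=0,\dots,4 .
\end{equation}
Let $w>0$ be a small constant, $z=E_\mu e^{\kappa u^2/2}$, $a=(1+nI/k)^{-1/2}$ and $\bb_0=(\0,b\bv)$. Write $F_1=F$ and $F_0=1-F$. Let $P_\bt$ have $\mu$-density
\[
\ell_\bt=2(1-wz)F_Y(\wt\bb\trans\X)+we^{\kappa u^2/2}\Big\{1+\frac a2\sin\Big(\frac{\bt\trans\overline\X}{\sqrt k}\Big)h\Big\},
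\]
and let $P_0$ be the same law without the sine term. By (\ref{eq:holder}), these laws satisfy (\ref{eq:moments}) when $w$ is small. We choose $\wt\bb$ so that
\[
\bS_\mu(\wt\bb)=\bS_\mu(\bb_0)-\frac{w}{1-wz}E_\mu\big[\X\{F(bu)-\tfrac12\}e^{\kappa u^2/2}\big].
\]
The last term has norm at most $Cw$, so Lemma~\ref{le:curv} provides such a $\wt\bb$. This choice makes $\bS_{P_0}(\bb_0)=\0$.

\emph{Their parameters.} We have $\bS_{P_\bt}=\bS_{P_0}+\bD_\bt$, where
\[
\bD_\bt(\bb)=-\frac{wa}2E_\mu\Big[\X\{F(\bb\trans\X)-\tfrac12\}e^{\kappa u^2/2}\sin\Big(\frac{\bt\trans\overline\X}{\sqrt k}\Big)h\Big].
\]
By (\ref{eq:holder}), $\bD_\bt$ is $Cw$-Lipschitz. By independence and symmetry, the last $m$ coordinates of $\bD_\bt(\bb_0)$ vanish. For $j\le k$, its $j$th coordinate is $-(waJ/2)c_j\theta_j/\sqrt k$, with
\[
c_j=E_\mu|X_j|\cdot\sqrt k\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\in[1/4,1].
\]
Here we used $E_\mu|X_j|\ge\sqrt{2/\pi}$, $\sqrt k\sin(k^{-1/2})\ge\sin1$ and $\{1-1/(2k)\}^{k-1}\ge1/2$.

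Put $D=wa|J|/2\le Cw$, and assume $D>0$. For small $w$, Lemma~\ref{le:curv} shows that $\bS_{P_\bt}$ has a zero $\bb_\bt$ with $\|\bb_\bt-\bb_0\|\le D/\gamma\le B-b$. So $P_\bt\in\mathcal P$. Also $-\bS_{P_0}(\bb_\bt)=\bD_\bt(\bb_\bt)$ is within $CwD/\gamma\le D/16$ of $\bD_\bt(\bb_0)$. For any estimator $\wh\bb$, the statistic $\wh\bD=-\bS_{P_0}(\wh\bb)$ therefore satisfies
\begin{equation}\label{eq:transfer}
\|\wh\bD-\bD_\bt(\bb_0)\|\le C\|\wh\bb-\bb_\bt\|+D/16 .
\end{equation}

\emph{Assouad's argument.} Under $P_\bt$, the release has density $E_\mu(\ell_\bt\mid Z)$ with respect to its law under $\mu$. Note that
\[
\ell_\bt\ge\frac w2e^{\kappa u^2/2},\qquad\ell_\bt-\ell_{\bt^j}=\frac{wa}{\sqrt k}f_{\bt,j}\,e^{\kappa u^2/2}h .
\]
So the $\chi^2$ divergence between the releases under $P_\bt$ and $P_{\bt^j}$, averaged over $(\bt,j)$, is at most $2wa^2I/k\le 2w/n$. For $w\le1/4$, the Kullback--Leibler divergence between the $n$-samples is then at most $1/2$ on average. By Pinsker's inequality, so is the total variation distance. Hence, for uniform $\bt$, any rule misses at least a quarter of the signs of $\bt$ in expectation. Each missed sign contributes at least $D^2/(16k)$ to $\|\wh\bD-\bD_\bt(\bb_0)\|^2$. The left side of (\ref{eq:transfer}) thus has root mean square at least $D/8$, and $R(Q)\ge cD$.
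\end{proof}

We now choose the direction at random. Fix $\eta\in(0,1/2]$, assume $k\le d/2$, and set
\[
\bxi=\frac{\X''}{\sqrt{(1+\eta)m}},\qquad\mathcal S=\{\bxi:1-\eta\le\|\bxi\|^2\le1\},\qquad u=\g\trans\bxi,
\]
where $\g\sim\mathrm{Norm}(\0,{\bf I}_m)$ is independent of everything else. Let $\nu_Z$ be the conditional law of $\bxi$ given $Z$ under $\mu$, restricted to $\mathcal S$ and not renormalized. With the convention $0/0=0$, define
\[
\mathcal I(\kappa,t)=\sup_fE_ZE_\g\frac{\big|\int f\,e^{\kappa u^2/2+\ii tu}\,d\nu_Z\big|^2}{\int e^{\kappa u^2/2}\,d\nu_Z}.
\]
The supremum is over measurable $f=f(Z,\bxi)$ with $|f|\le1$. Let $p_Z(s)$ be the supremum of the $\nu_Z$-masses of open balls of radius $\sqrt s$.

\begin{lemma}\label{le:wave}
Fix $\kappa\in[0,1)$, $b\in(0,B)$ and $\eta$. For all $t\ge2$ and $s>0$,
\begin{align}
R(Q)\{1+n\,\mathcal I(\kappa,t)/k\}^{1/2}&\ge c\,\varphi(t/b)/t-Ce^{-cd},\label{eq:master}\\
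E\,p_Z(s)&\le p_Q\{(1+\eta)s+2k/d\}+e^{-k/7}.\label{eq:attack}
\end{align}
\end{lemma}

\begin{proof}
Take $\bv=\g/\sqrt{(1+\eta)m}$ and $h=\sin(tu)1_{\mathcal S}$ in the definitions of $J$ and $I$. The function $E_\mu(f_{\bt,j}\mid Z,\bxi)$ is real, bounded by $1$ and free of $\g$. Restricting the denominator of $I$ to $\mathcal S$ only increases the ratio. Hence $E_\g(I;\|\bv\|\le1)\le\mathcal I(\kappa,t)$. Lemma~\ref{le:assouad} and Jensen's inequality now bound $E_\g(|J|;\|\bv\|\le1)$ by $C$ times the left side of (\ref{eq:master}).

Given $\bxi\in\mathcal S$, the variable $u$ is centered normal with variance in $[1/2,1]$. Since $\Pr(\|\bv\|>1)\le e^{-cd}$, H\"older's inequality gives $E_\g(|J|;\|\bv\|>1)\le Ce^{-cd}$. It remains to bound $E_\g J$ from below. For $\bxi\in\mathcal S$, let
\[
\chi(\omega)=E_\g\{e^{\kappa u^2/2}\cos(\omega u)\}=(1-\kappa\|\bxi\|^2)^{-1/2}\exp\Big\{-\frac{\|\bxi\|^2\omega^2}{2(1-\kappa\|\bxi\|^2)}\Big\}.
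\]
By (\ref{eq:inversion}) and Fubini's theorem,
\[
E_\g\big[\{F(bu)-\tfrac12\}e^{\kappa u^2/2}\sin(tu)\big]=\frac1{2\pi}\int_0^\infty\{\chi(t-b\omega)-\chi(t+b\omega)\}\frac{\varphi(\omega)}\omega\,d\omega .
\]
The integrand is nonnegative. When $t-1\le b\omega\le t$, the difference in braces is at least $\chi(1)-\chi(3)\ge c$. The integral is therefore at least $c\varphi(t/b)/t$. Since ${\Pr}_\mu(\bxi\notin\mathcal S)\le Ce^{-cd}$, this proves (\ref{eq:master}).

For (\ref{eq:attack}), choose from a countable dense set a center $\bc(Z)$ that nearly attains $p_Z(s)$, and use the attack $(\0,\sqrt{(1+\eta)m}\,\bc(Z))$. If $\bxi$ is in the chosen ball and $\|\X'\|^2\le2k$, the squared error is at most $(1+\eta)sd+2k$. Finally, $E_\mu e^{X_j^2/4}\le\sqrt2$ gives ${\Pr}_\mu(\|\X'\|^2>2k)\le(2/e)^{k/2}\le e^{-k/7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:expose}]
Take $\kappa=0$, $\eta=1/2$, $b=B/2$, $k=\lfloor sd/4\rfloor$ and $t^2=6s^{-1}\log n$. We have
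\[
E_\g\Big|\int fe^{\ii tu}d\nu_Z\Big|^2\le\iint e^{-t^2\|\bxi-\wt\bxi\|^2/2}\,d\nu_Z(\bxi)\,d\nu_Z(\wt\bxi)\le\nu_Z(\mathcal S)\{p_Z(s/3)+e^{-t^2s/6}\}.
\]
By (\ref{eq:attack}) and the assumption on $d$, it follows that $\mathcal I(0,t)\le p_Q(s)+2/n$. For the logistic link, $\varphi(t/b)/t\ge ce^{-\pi t/b}$. The assumption on $d$ also makes the last term of (\ref{eq:master}) at most half of the preceding one. Thus
\[
R(Q)^2\{k+2+np_Q(s)\}\ge cke^{-2\pi t/b}.
\]
Use $sd/8\le k\le d-2$, and absorb the factor $cs/8$ into the exponential.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:threshold}]
The absolute column sums of ${\bf P}^{-1}$ equal $1/\rho$. So the corrected estimating function of \citet{tian} is unbiased and has coordinates bounded by $\rho^{-d-1}$. Lemma~\ref{le:sgd} and the trivial estimator $\0$ give the upper bound.

For the lower bound, choose $k\in\{1,2\}$ so that $m$ is odd. In Lemma~\ref{le:assouad}, take $\kappa=0$, $b=B/2$, $\bv=(1,\dots,1)\trans/\sqrt m$, and let $h$ be the product of the coordinates of $\X''$. The attributes are independent given $Z$, so $I\le\rho^{2m}$. By (\ref{eq:inversion}),
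\[
|J|=\Big|\int_0^\infty\frac{\sin^m(b\omega/\sqrt m)}{\sinh(\pi\omega)}\,d\omega\Big| .
\]
Let $l=\pi\sqrt m/b$. The integrals over successive intervals of length $l$ alternate in sign, and each is at most $e^{-\pi l}$ times its predecessor in absolute value. On $[l/2,l/2+1/b]$, the numerator is at least $\cos^m(m^{-1/2})\ge1/2$. Hence $|J|\ge(1-e^{-\pi l})e^{-\pi l}/b\ge ce^{-C\sqrt d}$, and Lemma~\ref{le:assouad} gives the claim.
\end{proof}

\section{The Sharp Lower Bound}

We use the following case of the convexity inequality of \citet{kahane}. If $(N_i)$ and $(N_i')$ are centered Gaussian vectors in $\mathbb R^M$ with $E(N_iN_j)\le E(N_i'N_j')$ for all $i,j$, then for $q>0$,
\begin{equation}\label{eq:kahane}
E\Big(\sum_ie^{N_i-EN_i^2/2}\Big)^{-q}\le E\Big(\sum_ie^{N_i'-EN_i'^2/2}\Big)^{-q}.
\end{equation}

\begin{lemma}\label{le:key}
Fix $\eta\in(0,1/4]$. Let $0<s\le1$, and let $\nu$ be a measure on $\mathcal S$ of total mass at most $1$ that gives mass at most $p$ to every open ball of radius $\sqrt s$. For $|f|\le1$ and real $\lambda,\tau$, put
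\[
H(\nu)=e^{-\lambda^2/2}E_\g\frac{\big|\int f(\bxi)\,e^{(\lambda+\ii\tau)\g\trans\bxi}\,d\nu\big|^2}{\int e^{\lambda\g\trans\bxi}\,d\nu}.
\]
Then $H(\nu)\le1$ and, with $C=C(\eta)$,
\[
H(\nu)\le6\,e^{2\eta\lambda^2-(s-2\eta)\tau^2}+p\,e^{C(1+\lambda^2+\tau^2)} .
\]
\end{lemma}

\begin{proof}
The ratio is at most its denominator, so $H(\nu)\le\nu(\mathcal S)$. The function $(A,W)\mapsto|A|^2/W$ is convex and homogeneous of degree one. Hence $H$ is convex, homogeneous and subadditive in $\nu$. Let
\[
M=\big\lceil\exp\{2\eta^{-2}(1+\lambda^2+\tau^2)\}\big\rceil,\qquad\delta=M^{-3}.
\]

\emph{Step 1: splitting $\nu$ into clusters.} We construct disjoint sets $\mathcal A_1,\dots,\mathcal A_N$, with $N\le\delta^{-1-\eta^{-4}}$, that cover all but mass $\delta$. Each $\mathcal A_l$ lies within distance $1$ of a center $\bc_l$, and
\begin{equation}\label{eq:cluster}
\nu\{\wt\bxi\in\mathcal A_l:(\bxi-\bc_l)\trans(\wt\bxi-\bc_l)>\eta^2\}\le\delta\,\nu(\mathcal A_l)\qquad\text{for every }\bxi\in\mathcal A_l .
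\end{equation}
The construction shrinks an enclosing ball, a device also used in data-dependent hashing \citep{andoni}.

Suppose that the uncovered set has mass above $\delta$. Call it $\mathcal A$, and start with $\bc=\0$. If some $\bxi\in\mathcal A$ violates (\ref{eq:cluster}) for $(\mathcal A,\bc)$, replace $\mathcal A$ by the set on the left of (\ref{eq:cluster}), and replace $\bc$ by $\bc+\eta^2(\bxi-\bc)$. If the old set was within distance $\varrho\le1$ of the old center, every $\wt\bxi$ in the new set satisfies
\[
\|\wt\bxi-\bc-\eta^2(\bxi-\bc)\|^2\le\varrho^2-2\eta^4+\eta^4=\varrho^2-\eta^4 .
\]
So there are at most $\eta^{-4}$ replacements, and each retains a fraction at least $\delta$ of the mass. The final set satisfies (\ref{eq:cluster}) and has mass at least $\delta^{1+\eta^{-4}}$. Remove it and repeat.

\emph{Step 2: reduction to finite configurations.} The normalized restriction of $\nu$ to $\mathcal A_l$ is the mean of the empirical measure $\wh\nu$ of $M$ independent draws $\bxi_1,\dots,\bxi_M$ from it. Write $\bz_i=\bxi_i-\bc_l$, so that $\|\bz_i\|\le1$. Call the draw \emph{good} if
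\[
\|\bz_i\|^2\ge s\ \text{ for all }i,\qquad\bz_i\trans\bz_j\le\eta^2\ \text{ for all }i\ne j .
\]
A draw fails to be good with probability at most $Mp/\nu(\mathcal A_l)+M^2\delta$. Subadditivity and Jensen's inequality give
\begin{equation}\label{eq:split}
H(\nu)\le\delta+M^2\delta+MNp+\sup_{\text{good}}H(\wh\nu).
\end{equation}
Here $\delta+M^2\delta\le2/M\le2e^{-\tau^2}$ and $MN\le e^{C(1+\lambda^2+\tau^2)}$.

\emph{Step 3: recentering a good configuration.} On $\mathcal S$, the ratio of $e^{-\lambda^2/2}$ to $e^{-\lambda^2\|\bxi_i\|^2/2}$ lies in $[e^{-\eta\lambda^2/2},1]$. Bound this ratio from below in the denominator of $H(\wh\nu)$, and absorb it into $f$ in the numerator. Then use the Gaussian shift identity
\[
E\,\Phi(\g)=E\big\{\Phi(\g+\lambda\bc_l)\,e^{-\lambda\g\trans\bc_l-\lambda^2\|\bc_l\|^2/2}\big\},
\]
valid for every $\Phi\ge0$. By homogeneity, it turns each weight $e^{\lambda\g\trans\bxi_i-\lambda^2\|\bxi_i\|^2/2}$ into $W_i=e^{\lambda\g\trans\bz_i-\lambda^2\|\bz_i\|^2/2}$. We obtain
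\begin{equation}\label{eq:AW}
H(\wh\nu)\le e^{\eta\lambda^2/2}E\frac{|A|^2}{W},\qquad A=\frac1M\sum_ia_iW_i\,e^{\ii\tau\g\trans\bxi_i},\qquad W=\frac1M\sum_iW_i,
\end{equation}
where the $a_i$ are nonrandom complex numbers with $|a_i|\le1$.

\emph{Step 4: the numerator.} For $i\ne j$, goodness gives $\|\bxi_i-\bxi_j\|^2/2\ge s-\eta^2$. Computing the Gaussian expectations term by term,
\begin{equation}\label{eq:num}
E|A|^2\le\frac1{M^2}\sum_{i,j}e^{\lambda^2\bz_i\trans\bz_j-\tau^2\|\bxi_i-\bxi_j\|^2/2}\le\frac{e^{\lambda^2}}M+e^{\eta^2\lambda^2-(s-\eta^2)\tau^2}\le2e^{\eta^2\lambda^2-(s-\eta^2)\tau^2}.
\end{equation}

\emph{Step 5: the denominator.} Let $q=\eta^{-1}-2$. The variables $\lambda\g\trans\bz_i$ have covariances at most $\lambda^2(\eta^2+1_{i=j})$. These bounds are the covariances of $\lambda(\eta N_0+N_i)$, where $N_0,\dots,N_M$ are independent standard normal variables. By (\ref{eq:kahane}),
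\[
EW^{-q}\le e^{q(q+1)\eta^2\lambda^2/2}\,E\overline W^{\,-q},\qquad\overline W=\frac1M\sum_{i=1}^Me^{\lambda N_i-\lambda^2/2}.
\]
Chebyshev's inequality gives $\Pr(\overline W<1/2)\le4e^{\lambda^2}/M$, and Jensen's inequality gives $E\overline W^{\,-2q}\le e^{q(2q+1)\lambda^2}$. By the Cauchy--Schwarz inequality and the choice of $M$,
\[
E\overline W^{\,-q}\le2^q+\{4M^{-1}e^{(2q^2+q+1)\lambda^2}\}^{1/2}\le2^q+2\le2^{1/\eta}.
\]
Since $q(q+1)\eta^2\le1$, we conclude that
\begin{equation}\label{eq:den}
(EW^{-q})^\eta\le2e^{\eta\lambda^2/2}.
\end{equation}

\emph{Step 6: conclusion.} Because $|A|\le W$ and $q\eta=1-2\eta$, we have $|A|^2/W\le|A|^{2(1-\eta)}W^{-q\eta}$. H\"older's inequality and (\ref{eq:AW})--(\ref{eq:den}) give
\[
H(\wh\nu)\le e^{\eta\lambda^2/2}(E|A|^2)^{1-\eta}(EW^{-q})^\eta\le4e^{2\eta\lambda^2-(s-2\eta)\tau^2},
\]
where we used $(1-\eta)(s-\eta^2)\ge s-2\eta$. Insert this into (\ref{eq:split}).
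\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Write $Q=Q^{(n)}$. Since $\mathcal I(0,2)\le1$, inequality (\ref{eq:master}) with $k=\lfloor d/2\rfloor$ gives $R(Q)\ge c\sqrt{d/n}$ for large $n$. It remains to prove $R(Q)\ge\varphi(T)^{1+o(1)}$.

Fix $\kappa\in(0,1)$, $b\in(0,B)$ and $0<\eta<\min\{r/12,(1-\kappa)/8\}$. Set $k=\lfloor\eta d\rfloor$, $s=r-4\eta$ and $s_1=r-6\eta$. By (\ref{eq:attack}),
\[
\bar p\equiv E\,p_Z(s)\le p_Q(r-\eta)+e^{-k/7}.
\]
The concealing property and (\ref{eq:regime}) imply $\bar p=O(e^{-AL})$ for every fixed $A$. Choose
\[
t=\Big\{\frac{(1-\kappa s_1)L}{s_1}\Big\}^{1/2},\qquad\tau=\frac t{1-\kappa s_1}.
\]
Then $\tau-t=\kappa s_1\tau$, and so
\begin{equation}\label{eq:balance}
(\tau-t)^2/\kappa-s_1\tau^2=-s_1(1-\kappa s_1)\tau^2=-L .
\end{equation}

For $\lambda\sim\mathrm{Norm}(0,\kappa)$ and every real $u$,
\[
e^{\kappa u^2/2}=E_\lambda e^{\lambda u},\qquad
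e^{\kappa u^2/2+\ii tu}=e^{(\tau-t)^2/(2\kappa)}E_\lambda\big\{e^{-\ii\lambda(\tau-t)/\kappa}e^{(\lambda+\ii\tau)u}\big\}.
\]
Substitute these identities into the denominator and the numerator of $\mathcal I(\kappa,t)$, and apply the Cauchy--Schwarz inequality in $\lambda$. This gives
\[
\mathcal I(\kappa,t)\le e^{(\tau-t)^2/\kappa}\sup_fE_\lambda\big\{e^{\lambda^2/2}E_ZH(\nu_Z)\big\}.
\]
The weight $e^{\lambda^2/2}$ turns the law of $\lambda$ into $(1-\kappa)^{-1/2}$ times the law of $\wt\lambda\sim\mathrm{Norm}\{0,\kappa/(1-\kappa)\}$. By Lemma~\ref{le:key},
\[
\mathcal I(\kappa,t)\le Ce^{(\tau-t)^2/\kappa}\Big[e^{-s_1\tau^2}Ee^{2\eta\wt\lambda^2}+E\min\big\{1,\bar p\,e^{C(1+\wt\lambda^2+\tau^2)}\big\}\Big].
\]
The choice of $\eta$ gives $Ee^{2\eta\wt\lambda^2}\le\sqrt2$. For each fixed $A$, the second expectation is at most $\Pr(\wt\lambda^2>AL)+\bar p\,e^{C(1+AL+\tau^2)}$. Since $\tau^2=O(L)$, it decays faster than every power of $e^{-L}$. By (\ref{eq:balance}),
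\[
\mathcal I(\kappa,t)\le Ce^{-L}=Cd/n .
\]

Since $F$ is a normal scale mixture, $\varphi(t/b)/t\ge e^{-CL}$, which dominates $e^{-cd}$. Hence (\ref{eq:master}) yields $R(Q)\ge c\varphi(t/b)/t$ for large $n$. Now $t/b=A_0T$ with
\[
A_0=\frac Bb\Big\{\frac{r(1-\kappa s_1)}{s_1(1-r)}\Big\}^{1/2}.
\]
Regular variation and $\log t=o\{-\log\varphi(T)\}$ give $R(Q)\ge\varphi(T)^{A_0^\alpha+o(1)}$. Finally, $A_0\to1$ as $\eta\to0$, $\kappa\to1$ and $b\to B$.
\end{proof}

\end{document}
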